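\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{condA}{Condition A}
\newtheorem*{condB}{Condition B}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Change point detection by the method of moments when no moment changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The change point test based on the first $d$ sample moments is studied when $d$ grows with the sample size $n$ and the laws before and after the change have the same moments of every order. For tails of lognormal and stretched exponential type, a critical number of moments is computed with its exact constant. Below it, the power tends to the level. Above it, the test and the change point estimator are consistent, under a condition on the tail of the change which the classical examples of Stieltjes satisfy. A second threshold, for the detection of all changes, is also determined. For the lognormal law the two thresholds are $\sqrt{(\log n)/2}$ and $\exp\sqrt{(\log n)/2}$.
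\end{abstract}

\section{Introduction}

Many tests for a structural change are built from the partial sums of an estimating function. The likelihood score was used by Horv\'ath and Parzen \cite{HP}, and the general theory can be found in Cs\"org\H{o} and Horv\'ath \cite{CH}. Negri and Nishiyama \cite{NN} proposed to use the estimating function of the method of moments. For $\psi$ with values in $\BR^d$, let $\bar\psi_n$ and $\widehat\Sigma_n$ be the empirical mean and covariance matrix of $\psi(X_1),\dots,\psi(X_n)$. Since the fitted moments equal $\bar\psi_n$, their statistic is
\begin{equation}\label{stat}
\begin{gathered}
\CT_n=\sup_{u\in[0,1]}\CT_n(u),\qquad
\CT_n(u)=n\,\BZ_n(u,\psi)^\top\widehat\Sigma_n^{-1}\BZ_n(u,\psi),\\
\BZ_n(u,\psi)=\frac1n\sum_{k=1}^{[un]}(\psi(X_k)-\bar\psi_n),
\end{gathered}
\end{equation}
and the change point is estimated by a maximizer $\hat u_n$ of $\CT_n(u)$. They obtain the consistency of both procedures when the change moves the expectation of $\psi$, and they illustrate it with $\psi(x)=(x,x^2)^\top$ in the Gamma model.

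To cover more alternatives one can take $\psi(x)=(x,\dots,x^d)^\top$ and let $d=d_n$ grow. There seems to be a limit to this. Since Stieltjes \cite{St} it is known that two different laws can share all their moments. This happens for the lognormal law (see also Heyde \cite{He}) and for the cube of a Gamma variable; Lin \cite{Lin} gives a survey. If the change is between two such laws, neither the mean nor the covariance matrix of $\psi(X)$ changes, whatever $d$ is. We ask whether \eqref{stat} can nevertheless detect the change, and how many moments it needs.

The earlier work known to us requires some moment to change. Luo {\em et al.} \cite{Luo} obtain optimal localization rates for changes in the moments up to a fixed order, for multivariate dependent data with sub-Gaussian tails. Such tails make the moments determine the law. Pommeret \cite{Po} selects the number of moments from the data in a two-sample test, and Kaleche \cite{Ka} studies the order at which the population moments first reveal a fine change. The blindness of population moments to the perturbations of Stieltjes is discussed by Carron \cite{Ca} and Labouriau \cite{La}. Kagan and Nagaev \cite{KN} ask how many moments a sample can estimate, and Ben Arous {\em et al.} \cite{BBM} describe the breakdown of the law of large numbers for a sample moment of growing order. We show that a related breakdown, that of the whole matrix of sample moments, gives the test power against changes which preserve every moment.

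Suppose that the data are nonnegative, that their pooled density is comparable in the tail to a function $f$, and that $N(x)=-xf'(x)/f(x)$ is regularly varying with index $\beta\in[0,1/2)$. The precise assumption is Condition A below. Let $M_n$ be the large solution of $nxf(x)=1$, which is asymptotically the size of the largest observation, and put
\begin{equation}\label{dstar}
d_n^*=\kappa N(M_n),\qquad
\kappa=\frac{\Gamma(\beta+1/2)}{2\sqrt\pi\,\Gamma(\beta+1)} .
\end{equation}
The main result is that $d_n^*$ is a sharp threshold for changes that preserve all moments.
\begin{itemize}
\item If $d_n\le(1-\eps)d_n^*$, the power against every such change tends to the level (Theorem \ref{below}).
\item If $(1+\eps)d_n^*\le d_n=o(n)$, the test and $\hat u_n$ are consistent, provided that the change does not fade or oscillate too fast in the tail (Theorem \ref{above}).
\end{itemize}
Without this proviso the threshold is $\sqrt{M_n}$: for $d_n=o(n)$, all changes with the given pooled law are detected if and only if $d_n/\sqrt{M_n}\to\infty$ (Theorem \ref{all}).

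The mechanism is as follows. The difference $\nu$ of the two laws integrates every polynomial $p$ to zero. The sample sees only $[0,M_n]$, where the integral equals $-\int_{M_n}^\infty p\,d\nu$. Once its degree exceeds $d_n^*$, a polynomial can be small on the sample and exponentially large just beyond $M_n$.

Several tools come from approximation theory. Formula \eqref{dstar} gives, asymptotically, the degree whose Mhaskar--Rakhmanov--Saff number for the weight $\sqrt f$ equals $M_n$. Lemmas \ref{range} and \ref{peak} adapt known arguments on weighted polynomials \cite{MS,ST}. The use of the Cauchy transform of an annihilating measure is borrowed from Bernstein's approximation problem \cite{Ko}.

Section \ref{sec:not} fixes the notation and Section \ref{sec:pol} contains three polynomial inequalities. The change point problem is treated in Section \ref{sec:cp}: a criterion for detection is given in Subsection \ref{sub1}, the two sides of $d_n^*$ are studied in Subsections \ref{sub2} and \ref{sub3}, and the second threshold in Subsection \ref{sub4}. Section \ref{sec:ex} deals with the lognormal law and with powers of Gamma variables.

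\section{Notation}\label{sec:not}

The space of real polynomials of degree at most $d$ is $\CP_d$. The Euclidean norm of a vector or matrix is $\|\cdot\|$. The letters $c$ and $C$ stand for positive constants, independent of $n$ and $d$, which may vary from line to line. We write $B$ for a $d$-dimensional standard Brownian motion and $B^\circ(u)=B(u)-uB(1)$. The test of nominal level $\alpha\in(0,1)$ rejects when $\CT_n>c_{\alpha,d}$, the $(1-\alpha)$-quantile of $\sup_u\|B^\circ(u)\|^2$. Since $4\|B^\circ(1/2)\|^2$ has the $\chi^2_d$ law and $E\sup_u\|B^\circ(u)\|^2\le Cd$, we have $cd\le c_{\alpha,d}\le Cd$.

Let $g(z)=2|\im\arcsin\sqrt z|$ be the Green function of the complement of $[0,1]$ with pole at infinity. It vanishes on $[0,1]$, and for $t>1$
\[
g(t)=2\log(\sqrt t+\sqrt{t-1}),\qquad g'(t)=\frac1{\sqrt{t(t-1)}} .
\]
The Bernstein--Walsh inequality states that $|p(z)|\le e^{kg(z)}\sup_{[0,1]}|p|$ for $p\in\CP_k$ and complex $z$. The Chebyshev polynomial $Q_k(t)=\cos(k\arccos(2t-1))$ has all its zeros in $[0,1]$. It satisfies $|Q_k|\le e^{kg}$ everywhere and $Q_k\ge\frac12e^{kg}$ on $[1,\infty)$.

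\section{Polynomials and the tail of the distribution}\label{sec:pol}

Throughout the paper $\mu$ is a probability measure on $[0,\infty)$ with the following property.

\begin{condA}
On some half-line $[x_0,\infty)$, $x_0>0$, the measure $\mu$ has a density between $cf$ and $Cf$, where $f$ is positive and continuously differentiable. The function $N(x)=-xf'(x)/f(x)$ is positive, nondecreasing and regularly varying with index $\beta\in[0,1/2)$, and $\liminf_{x\to\infty}N(x)/\log x>0$.
\end{condA}

Nothing is assumed about $\mu$ on $[0,x_0)$. There we put $f=f(x_0)$ and $N=0$, as a convention. For $x\ge x_0$ and $t>0$,
\begin{equation}\label{phi}
f(xt)=f(x)e^{-N(x)\phi_x(t)},\qquad
\phi_x(t)=\int_1^t\frac{N(xs)}{N(x)}\frac{ds}s\ \ge\ \log t .
\end{equation}
As $x\to\infty$, $\phi_x$ converges locally uniformly on $(0,\infty)$ to $\phi(t)=\int_1^ts^{\beta-1}ds$. In particular, in the variable $v$ defined by $x=ye^{v/N(y)}$,
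\begin{equation}\label{local}
f(x)\,dx=\frac{yf(y)}{N(y)}\,e^{-v+o(1)}\,dv\qquad(y\to\infty),
\end{equation}
locally uniformly in $v$. By \eqref{phi}, $\mu$ has moments of all orders and $\mu(x,\infty)\le Cxf(x)/N(x)$ for large $x$.

We write $M=M_n$ and $N_n=N(M_n)$. From $nMf(M)=1$ we get $M=n^{o(1)}$ and
\begin{equation}\label{facts}
n\mu(M,\infty)\to0,\qquad N_n=M^{\beta+o(1)},\qquad \log n\le CN_n\log M\le CN_n^2 .
\end{equation}
Moreover $f(M/R)\ge f(M)R^{N(M/R)}$ for $R>1$. Hence for every $a>0$ there is $R>1$ such that
\begin{equation}\label{many}
nf(M/R)\ge M^a\quad\text{for all large }n .
\end{equation}

\begin{lemma}\label{crude}
Let $A>0$, $m\ge2x_0$ and $1\le k\le A\sqrt m$. Then every $p\in\CP_k$ satisfies
\[
\sup_{[0,m]}p^2\le\frac{C_Ak^2}{mf(m)}\int_{[0,m]}p^2\,d\mu .
\]
\end{lemma}

\begin{proof}
Expansion in Legendre polynomials gives
\[
\sup_{[x_0,m]}p^2\le\frac{(k+1)^2}{m-x_0}\int_{x_0}^mp^2\,dx ,
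\]
and $f\ge f(m)$ on $[x_0,m]$. By the Bernstein--Walsh inequality, passing from $[x_0,m]$ to $[0,m]$ multiplies $\sup|p|$ by at most $\exp(2k\sqrt{x_0/(m-x_0)})$, which is bounded.
\end{proof}

The next two lemmas show that $p^2f$ can peak at $x$ when the degree of $p$ reaches $\kappa N(x)$, and not before.

\begin{lemma}\label{range}
For every $\eps\in(0,1)$ there is $c>0$ such that, for all large $x$ and all polynomials $p$ of degree at most $(1-\eps)\kappa N(x)$,
\[
xf(x)p(x)^2\le e^{-cN(x)}\int p^2\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $I=[\delta,1-\delta]$. At the point $1$, the Green function of the complement of $I$ equals $\gamma_\delta=g((1-\delta)/(1-2\delta))$, and $\gamma_\delta\sim2\sqrt\delta$ as $\delta\to0$. The harmonic measure seen from $1$ has the density
\[
\omega(s)=\frac{\sqrt{\delta(1-\delta)}}{\pi(1-s)\sqrt{(s-\delta)(1-\delta-s)}},\qquad s\in I .
\]
By Fatou's lemma and an integration by parts,
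\[
\liminf_{\delta\to0}\frac1{\sqrt\delta}\int_I(-\phi)\,\omega
\ge\frac1\pi\int_0^1\frac{-\phi(s)\,ds}{s^{1/2}(1-s)^{3/2}}
=\frac2\pi\int_0^1\frac{s^{\beta-1/2}\,ds}{(1-s)^{1/2}}=4\kappa .
\]
So we can fix $\delta$ such that $2(1-\eps)\kappa\gamma_\delta+\int_I\phi\,\omega<0$. Subharmonicity gives
\[
\log p(x)^2\le2\gamma_\delta\deg p+\int_I\log\big(p(xs)^2\big)\,\omega(s)\,ds .
\]
With $F(s)=xf(xs)p(xs)^2$, this and \eqref{phi} imply
\[
\log F(1)\le N(x)\Big(2(1-\eps)\kappa\gamma_\delta+\int_I\phi_x\,\omega\Big)+\int_I\omega\log F .
\]
The bracket has a negative limit. By Jensen's inequality the last integral is at most $\log\int_IF+\int_I\omega\log\omega\le\log\int p^2d\mu+C$.
\end{proof}

\begin{lemma}\label{peak}
For large $x$ there is a polynomial $p_x$ of degree at most $\kappa N(x)+1$, with all its zeros in $[0,x]$, such that $p_x(x)=1$ and, uniformly in $y\ge0$,
\[
|p_x(y)|\le e^{o(N(x))}\Big(1+\frac yx\Big)\sqrt{\frac{f(x)}{f(y)}}\qquad(x\to\infty).
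\]
\end{lemma}

\begin{proof}
If $\beta=0$, then $\kappa=1/2$, and by \eqref{phi} we can take $p_x(y)=(y/x)^{\lceil N(x)/2\rceil}$.

Let $\beta>0$, so that $\kappa<1/2$. For an integer $J$ put $r_j=(j/J)^{1/\beta}$, $k=[\kappa N(x)/J]$ and
\[
p_x(xt)=\prod_{j=1}^J\frac{Q_k(t/r_j)}{Q_k(1/r_j)},\qquad
U(t)=\frac\kappa J\sum_{j=1}^Jg(t/r_j).
\]
Then $|p_x(xt)|\le C_Je^{N(x)(U(t)-U(1))}$. Since $g(t/r)$ is nonincreasing in $r$,
\[
U(t)\le\kappa\int_0^\infty g(t/r)\,d(r^\beta)
=\kappa t^\beta\int_0^1\frac{r^{\beta-1}\,dr}{\sqrt{1-r}}=\frac{t^\beta}{2\beta},
\]
and $U(1)\to1/(2\beta)$ as $J\to\infty$. Given $\eta>0$, we can therefore fix $J$ with $U-U(1)\le\phi/2+\eta$ on $[0,\infty)$.

Let $t_0=1/(1-2\kappa)$. Karamata's theorem gives $\phi_x(0)\to-1/\beta=\phi(0)$. The functions $\phi_x$ are monotone, so they converge uniformly on $[0,t_0]$. For $t\ge t_0$,
\[
U'(t)\le\frac\kappa{t-1}\le\frac1{2t}\le\frac{\phi_x'(t)}2 .
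\]
Hence $U-U(1)\le\phi_x/2+2\eta$ on $[0,\infty)$ for large $x$. It remains to let $\eta\to0$ slowly enough as $x\to\infty$.
\end{proof}

\section{Change point problem}\label{sec:cp}

Fix $u_*\in(0,1)$ and put $k_*=[u_*n]$. The observations are independent, with law $P_0$ for $k\le k_*$ and law $P_1$ for $k>k_*$. The pooled law
\[
\mu=u_*P_0+(1-u_*)P_1
\]
satisfies Condition A. We put $\nu=P_0-P_1$, and we say that the change {\em preserves all moments} if $\int p\,d\nu=0$ for every polynomial $p$. Since $P_0,P_1\le C\mu$, we can write $\nu(dx)=h(x)f(x)\,dx$ on $[x_0,\infty)$ with $h$ bounded. We set $h=0$ on $[0,x_0)$.

The statistic is \eqref{stat} with $\psi(x)=(x,\dots,x^d)^\top$ and $d=d_n\ge1$. The Moore--Penrose inverse is used if $\widehat\Sigma_n$ is singular. Adding a constant to $p$ does not alter $\BZ_n(u,p)$, so that, with $0/0=0$,
\begin{equation}\label{var}
\CT_n(u)=\sup_{p\in\CP_d}\frac{n\,\BZ_n(u,p)^2}{n^{-1}\sum_{k=1}^np(X_k)^2}.
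\end{equation}
Let $\CT_n^0$ be the statistic computed from an i.i.d.\ sample with law $\mu$.

\begin{definition}
The change is {\em detected} if $\CT_n/d_n\to\infty$ in probability. It is {\em invisible} if $\CT_n$ and $\CT_n^0$ can be coupled so that $\CT_n-\CT_n^0\to0$ in probability.
\end{definition}

For an invisible change, $P(\CT_n>t_n+\delta)\le P(\CT_n^0>t_n)+o(1)$ for all critical values $t_n$ and all $\delta>0$.

\subsection{Detection and estimation of the change point}\label{sub1}

\begin{lemma}\label{est}
We have $E\CT_n^0\le Cd$. If the change is detected, then $P(\CT_n>c_{\alpha,d_n})\to1$ and $\hat u_n\to u_*$ in probability.
\end{lemma}

\begin{proof}
Put vectors $w_1,\dots,w_l$ with sum zero in uniformly random order, and call their partial sums $R_j$. Then $R_j/(l-j)$, $j<l$, is a martingale, and
\[
E\|R_j\|^2=\frac{j(l-j)}{l(l-1)}\sum_i\|w_i\|^2 .
\]
Doob's inequality for $j\le l/2$ and time reversal give
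\begin{equation}\label{perm}
E\max_j\|R_j\|^2\le C\sum_i\|w_i\|^2 .
\end{equation}
Let $v_k=(n\widehat\Sigma_n)^{-1/2}(\psi(X_k)-\bar\psi_n)$ and $S_j=v_1+\dots+v_j$. Then $S_n=0$, $\sum\|v_k\|^2\le d$ and $\CT_n(u)=\|S_{[un]}\|^2$. The first claim follows from \eqref{perm} by conditioning on the unordered sample.

Under a change, condition on the two unordered segments and apply \eqref{perm} to the $v_k$ centered within each segment. This gives
\[
\max_j\Big\|S_j-\min\Big(\frac j{k_*},\frac{n-j}{n-k_*}\Big)S_{k_*}\Big\|=O_P(\sqrt d).
\]
If the change is detected, it follows that $\|S_{k_*}\|/\sqrt d\to\infty$ in probability. Then $\|S_{[un]}\|/\|S_{k_*}\|$ converges uniformly in probability to $\min(u/u_*,(1-u)/(1-u_*))$, so $\hat u_n\to u_*$. The power tends to one because $c_{\alpha,d}\le Cd$.
\end{proof}

By \eqref{perm}, the critical value of the permutation test based on $\CT_n$ is also at most $Cd$. That test has level at most $\alpha$ for all $n$ and $d$, and it too is consistent against a detected change.

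The signal available within the range of the data is measured by
\[
\Lambda_n(d)=\sqrt n\,\sup\Big\{\int_{[0,M]}p\,d\nu:\ p\in\CP_d,\ \int_{[0,M]}p^2\,d\mu=1\Big\}.
\]
This quantity is nondecreasing in $d$.

\begin{lemma}\label{crit}
If $\Lambda_n(d_n)^2/d_n\to\infty$, the change is detected.
\end{lemma}

\begin{proof}
Let $p$ attain the supremum and let $w=p1_{[0,M]}$. By \eqref{facts}, $w$ and $p$ agree on the sample with probability tending to one. The variable $\sqrt n\,\BZ_n(u_*,w)$ has mean $\frac{k_*}n(1-\frac{k_*}n)\Lambda_n(d_n)$ and bounded variance, while $n^{-1}\sum w(X_k)^2$ has bounded mean. Now use \eqref{var}.
\end{proof}

\begin{lemma}\label{jackson}
If $\nu\ne0$ and $d_n/\sqrt{M_n}\to\infty$, then $\Lambda_n(d_n)^2\ge cn$ for large $n$.
\end{lemma}

\begin{proof}
Take a Lipschitz function $w$ with compact support and $\int w\,d\nu>0$. The even periodic function $\vartheta\mapsto w(M\sin^2(\vartheta/2))$ has Lipschitz constant at most $C\sqrt M$. By Jackson's theorem it is within $C\sqrt M/d$ of a cosine polynomial of degree $d$. Thus some $p\in\CP_d$ satisfies $\sup_{[0,M]}|p-w|\to0$. Insert $p$, normalized, in the definition of $\Lambda_n$.
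\end{proof}

\subsection{Asymptotic properties below the critical degree}\label{sub2}

We need an invariance principle with polynomial dependence on the dimension. A rough one, proved by Lindeberg's method, is enough.

\begin{lemma}\label{gauss}
Let $\xi_1,\dots,\xi_n$ be independent vectors in $\BR^d$ with mean zero and identity covariance, and let $W(t)=n^{-1/2}\sum_{k\le[tn]}\xi_k$. Suppose that $d^{3/2}n^{-1/2}\le\ell\le1$ and that $E[\|\xi_k\|^2\min(1,\|\xi_k\|/\sqrt n)]\le\ell$ for all $k$. If a functional $\Phi$ depends on finitely many values of the path and is $1$-Lipschitz for the supremum norm, then
\[
|E\Phi(W)-E\Phi(B)|\le C\sqrt d\,\ell^{1/32}
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $J=\lceil\ell^{-1/8}\rceil\le n$. Replace $W$ and $B$ by the step functions which agree with them at the times $[jn/J]/n$, $0\le j\le J$. To bound the error, split $\xi_k/\sqrt n$ into its centered parts on $\{\|\xi_k\|>\sqrt n\}$ and on $\{\|\xi_k\|\le\sqrt n\}$. By Doob's inequality, the maximal partial sum of the first parts has second moment at most $4\ell$. Within one block, the maximal partial sum of the second parts has fourth moment at most $C(d^2/J^2+\ell/J)$, and so has the oscillation of $B$. The mean error is therefore at most
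\[
C\sqrt\ell+C(d^2/J+\ell)^{1/4}\le C\sqrt d\,\ell^{1/32}.
\]

On the step functions, $\Phi$ is a $\sqrt J$-Lipschitz function of the vector of block sums in $\BR^{dJ}$. Convolve it with a centered Gaussian law of covariance $s^2\,\mathrm{Id}$, where $s=\ell^{1/4}$. This changes it by at most $sJ\sqrt d\le2\sqrt d\,\ell^{1/8}$, and the second and third directional derivatives become at most $C\sqrt J/s^2$. Replace the $\xi_k$ one at a time by standard Gaussian vectors. By Taylor's formula the total cost is at most $C\sqrt Js^{-2}(\ell+d^{3/2}n^{-1/2})\le C\ell^{7/16}$.
\end{proof}

In the next lemma $\nu$ may depend on $n$, while $\mu$ and $u_*$ stay fixed.

\begin{lemma}\label{compare}
Let $m=m_n\to\infty$, the value $m=\infty$ being allowed. Let $\mu'$ be $\mu$ conditioned on $[0,m]$, let $1,\pi_1,\pi_2,\dots$ be its orthonormal polynomials, and put $\xi=(\pi_1,\dots,\pi_d)^\top$ and
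\[
\ell_n=d^{3/2}n^{-1/2}+\int\|\xi\|^2\min(1,\|\xi\|/\sqrt n)\,d\mu' .
\]
Suppose that $\nu$ is carried by $[0,m]$ and annihilates $\CP_{2d}$, and that $d\,\ell_n^{1/32}\to0$. Then the change is invisible. If $m=\infty$, there is also a coupling with $\CT_n-\sup_u\|B^\circ(u)\|^2\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on $I=\{k:X_k\le m\}$ and on $(X_k)_{k\notin I}$. Their joint law is the same with and without the change, and we may assume that $n'=|I|\ge n/2$. In both cases the remaining observations are independent, their laws are at most $C\mu'$, and their moments up to order $2d$ are those of $\mu'$.

Let $\bar\xi=(1,\xi^\top)^\top$ and
\[
\Delta=\Big\|\frac1{n'}\sum_{k\in I}\bar\xi(X_k)\bar\xi(X_k)^\top-\mathrm{Id}\Big\| .
\]
Use the first moment for the terms with $\|\xi\|>\sqrt n$ and the variance for the others. This gives $E\Delta\le C\sqrt{\ell_n}$. For $p=a_0+a^\top\xi$ put
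\[
D(p)^2=n'(a_0^2+\|a\|^2)+\sum_{k\notin I}p(X_k)^2 .
\]
Then $|\sum_kp(X_k)^2-D(p)^2|\le\Delta D(p)^2$. By \eqref{var},
\begin{equation}\label{TY}
\CT_n=Y^2\big(1+O_P(\sqrt{\ell_n})\big),\qquad
Y=\max_j\sup_{p\ne0}\frac{|n\BZ_n(j/n,p)|}{D(p)} .
\end{equation}

Let $W$ be the normalized partial sum process of $(\xi(X_k))_{k\in I}$, and let $t_j=|I\cap\{1,\dots,j\}|/n'$. Up to a term fixed by the conditioning, $n\BZ_n(j/n,p)$ equals $\sqrt{n'}\,a^\top(W(t_j)-\frac jnW(1))$. Hence $Y=\Phi(W)$ for a $2$-Lipschitz functional $\Phi$, the same with and without the change. Apply Lemma \ref{gauss} to Lipschitz functions of $\Phi$. It shows that the conditional law of $Y$, and that of its analogue $Y^0$ without change, are within Wasserstein distance $C\sqrt d\,\ell_n^{1/32}$ of the law of $\Phi(B)$. Couple $Y$ and $Y^0$ by their conditional quantiles. Since $\CT_n^0=O_P(d)$, \eqref{TY} gives $\CT_n-\CT_n^0=O_P(d\,\ell_n^{1/32})$.

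If $m=\infty$, then $\Phi(B)=\max_j\|B^\circ(j/n)\|$. This differs from $\sup_u\|B^\circ(u)\|$ by at most $C\sqrt d\,n^{-1/4}$ in mean, and the last claim follows in the same way.
\end{proof}

\begin{theorem}\label{below}
Assume Condition A, and let $d_n\le(1-\eps)d_n^*$ for some $\eps\in(0,1)$. Every change that preserves all moments is invisible, and
\[
P(\CT_n>c_{\alpha,d_n})\to\alpha .
\]
The same limit holds when there is no change.
\end{theorem}

\begin{proof}
We use Lemma \ref{compare} with $m=\infty$. Recall that
\[
1+\|\xi(x)\|^2=\sup\Big\{p(x)^2:\ p\in\CP_d,\ \int p^2d\mu=1\Big\}.
\]
Fix $b\in(0,1)$ with $(1-\eps/2)b^\beta>1-\eps$. For large $n$ and all $x\ge bM$ we have $d\le(1-\eps/2)\kappa N(x)$. Lemma \ref{range} and $N(x)\ge c\log x$ give
\[
\int_{bM}^\infty\|\xi\|^2d\mu\le C\int_{bM}^\infty e^{-cN(x)}\frac{dx}x\le Ce^{-cN(bM)/2}.
\]
On $[0,bM]$, Lemma \ref{crude} gives
\[
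\frac{\|\xi\|^2}n\le\frac{Cd^2}{nMf(bM)}=Cd^2e^{N_n\phi_M(b)},
\]
and $\phi_M(b)\to\phi(b)<0$. Since $\int\|\xi\|^2d\mu=d\le N_n=n^{o(1)}$, we obtain $\ell_n\le d^{3/2}n^{-1/2}+e^{-cN_n}$ and $d\,\ell_n^{1/32}\to0$. So the change is invisible, and in a suitable coupling $\CT_n=\sup_u\|B^\circ(u)\|^2+o_P(1)$.

It remains to bound the density of $\sup_u\|B^\circ(u)\|^2$ near $c_{\alpha,d}$, uniformly in $d$. Choose $a>0$ with $c_{\alpha,d}\ge9a^2d$ for all $d$. The function $F(t)=P(\sup_u\|B^\circ(u)\|\le t)$ is log-concave, because Gaussian measures are log-concave \cite{Bo}. Requiring each coordinate of $B^\circ$ to stay in $[-a,a]$ shows that $F(a\sqrt d)\ge e^{-Cd}$. Therefore $F'\le(\log F)'\le C\sqrt d$ on $[2a\sqrt d,\infty)$. The density of the squared supremum is thus at most $C$ on $[4a^2d,\infty)$.
\end{proof}

\subsection{Asymptotic properties above the critical degree}\label{sub3}

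By \eqref{local}, the natural length scale of the tail at $y$ is $y/N(y)$. We ask that the change survive averaging on this scale.

\begin{condB}
There is a function $K\in L^1(\BR)$, whose Fourier transform has compact support, such that the averages $h_K(y)=\int K(v)h(ye^{v/N(y)})\,dv$ satisfy
\[
\liminf_{x\to\infty}\ \sup_{x\le y\le(1+\delta)x}|h_K(y)|>0\qquad\text{for every }\delta>0 .
\]
\end{condB}

For instance, Condition B holds if the ratio $P_0(y_j,\infty)/P_1(y_j,\infty)$ stays away from $1$ along a sequence $y_j\uparrow\infty$ with $y_{j+1}/y_j\to1$. Indeed, by \eqref{phi} and \eqref{local} the displayed property then holds for the kernel $e^{-v}1_{\{v>0\}}$, with a bound independent of $\delta$, and the admissible kernels are dense in $L^1(\BR)$.

The following lemma is the main step of the paper.

\begin{lemma}\label{key}
Suppose that the change preserves all moments and satisfies Condition B. For every $\eps>0$ there is $c>0$ such that $\Lambda_n(\lceil(1+\eps)d_n^*\rceil)\ge e^{cN_n}$ for large $n$.
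\end{lemma}

\begin{proof}
Put $d=\lceil(1+\eps)d_n^*\rceil$ and $\Lambda=\Lambda_n(d)$. In this proof, $N$ without an argument means $N_n$. Suppose that $\Lambda\le e^{o(N)}$ along a subsequence, to which we restrict $n$.

There is $q\in\CP_d$ with $\int_{[0,M]}q^2d\mu=\Lambda^2/n$ such that $\int_{[0,M]}p\,d\nu=\int_{[0,M]}pq\,d\mu$ for all $p\in\CP_d$. Define a real measure $\sigma$ by
\[
\int w\,d\sigma=n\int_{[0,M]}w(x/M)q(x)\,\mu(dx)+n\int_{(M,\infty)}w(x/M)\,\nu(dx).
\]
It annihilates $\CP_d$, and on $(1,\infty)$ it has the density $h(Mt)e^{-N\phi_M(t)}$. Let $G(z)=\int(t-z)^{-1}\sigma(dt)$. For $p\in\CP_d$ the quotient $(p(t)-p(z))/(t-z)$ is a polynomial in $t$, so that $p(z)G(z)=\int p(t)(t-z)^{-1}\sigma(dt)$. If $p$ has only real zeros, then $|p(b+iy)|\ge|p(b)|$ for real $b,y$. Hence
\begin{equation}\label{cauchy}
|G(b+iy)|\le\frac1{|y|\,|p(b)|}\int|p|\,d|\sigma| .
\end{equation}

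{\em Step 1: a bound near the point $1$.} Fix $r\in(0,1/16]$ such that $\kappa(1+r)^\beta+\sqrt r/2<(1+\eps)\kappa$, and let $V=\max(\phi,\phi/2)$. We claim that, uniformly in $|b-1|\le r$ and $y\ne0$,
\begin{equation}\label{step1}
|G(b+iy)|\le|y|^{-1}e^{-NV(b)+o(N)} .
\end{equation}
Let $b_+=\max(b,1)$ and $\theta=\frac12b_+^\beta\sqrt{1-1/b_+}$, so that $\theta\le\sqrt r/2\le1/8$. Take
\begin{equation}\label{test}
p(t)=p_{Mb}(Mt)\,Q_{[\theta N]}(t).
\end{equation}
For large $n$ this polynomial belongs to $\CP_d$. It has real zeros, and $p(b)\ge ce^{N\theta g(b_+)}$. Lemma \ref{peak} gives
\begin{equation}\label{inside}
n\int_{[0,M]}p(x/M)^2\mu(dx)\le e^{o(N)}nf(Mb)\int_{[0,M]}\frac{d\mu}f\le e^{-N\phi(b)+o(N)} .
\end{equation}
Use this and the Cauchy--Schwarz inequality on $[0,1]$, and Lemma \ref{peak} again on $(1,\infty)$. We get
\[
\int|p|\,d|\sigma|\le e^{-N\phi(b)/2+o(N)}
\Big(\Lambda+\int_1^\infty(1+t)e^{N(\theta g(t)-\phi_M(t)/2)}dt\Big).
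\]
For $t\ge4$ we have $g(t)\le2\log t$, so the integrand is at most $(1+t)t^{-N/4}$. On $[1,4]$ we may replace $\phi_M$ by $\phi$ at the cost of a factor $e^{o(N)}$. The derivative of $\theta g-\phi/2$ has the sign of $\theta-\frac12t^\beta\sqrt{1-1/t}$. Its maximum on $[1,\infty)$ is therefore attained at $b_+$, and it is nonnegative. The bracket is thus at most $e^{N(\theta g(b_+)-\phi(b_+)/2)+o(N)}$. Since $(\phi(b)+\phi(b_+))/2=V(b)$, \eqref{cauchy} gives \eqref{step1}.

{\em Step 2: the corner of $V$ forces fast decay off the real axis.} We claim that for every $L>0$ there is $\rho\in(0,r/4]$ such that, uniformly in $1\le b\le1+3\rho$ and $0<|y|\le\rho$,
\begin{equation}\label{step2}
|G(b+iy)|\le|y|^{-1}e^{-N\phi(b)-LN|y|+o(N)} .
\end{equation}
On the half-disc $\Omega=\{z=s+iy:|z|\le r,\ y\ge0\}$ put
\begin{align*}
H(z)&=\re\Big[\phi(1+z)\Big(1+\frac i{2\pi}\log z\Big)\Big]\\
&=\Big(1-\frac{\arg z}{2\pi}\Big)\re\phi(1+z)+\frac{\im\phi(1+z)}{2\pi}\log\frac1{|z|},
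\end{align*}
with $0\le\arg z\le\pi$ and $H(0)=0$. This function is continuous on $\Omega$ and harmonic inside. We have $\re\phi(1+z)=\phi(1+s)+O(y^2)$ and $\im\phi(1+z)=y(1+O(|z|))$. Also $\phi(1+s)=O(|s|)$ and $|s|\arctan(y/|s|)\le y$. Consequently
\[
\Big|H(z)-V(1+s)-\frac y{2\pi}\log\frac1{|z|}\Big|\le C_0y\qquad\text{on }\Omega .
\]
With $C_1=C_0+(2\pi)^{-1}\log(1/r)$, it follows that $H(z)-C_1y\le V(1+s)$ on the boundary of $\Omega$. By \eqref{step1}, the subharmonic function
\[
N^{-1}\log|G(1+z+i/N)|+H(z)-C_1y
\]
is at most $o(1)$ on that boundary, and hence on $\Omega$. Thus
\[
N^{-1}\log|G(1+z+i/N)|\le-V(1+s)-y\Big(\frac1{2\pi}\log\frac1{|z|}-C_0-C_1\Big)+o(1).
\]
Choose $\rho$ so small that the last bracket exceeds $L$ for $|z|\le4\rho$. This proves \eqref{step2} for $1/N\le y\le\rho$. For $0<y<1/N$ it follows from \eqref{step1}, and for $y<0$ from $G(\bar z)=\overline{G(z)}$.

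{\em Step 3: the contradiction.} The kernel $K$ extends to an entire function with $|K(\zeta)|\le Ce^{L_0|\im\zeta|}$ for some $L_0$. Apply Step 2 with $L=2L_0+3$. By Condition B there are $b=b_n\in[1+\rho,1+2\rho]$ with $|h_K(Mb)|\ge c$ for large $n$. Put $N'=N(Mb)$, so that $N\le N'\le2N$ for large $n$, and
\[
\chi(z)=\Big(\frac zb\Big)^{N'-1}K\Big(N'\log\frac zb\Big)\,e^{-N(z-b)^2}\Big(1-\frac{(z-b)^2}{\rho^2}\Big).
\]
At a point $z=s+iy$ of the circle $|z-b|=\rho$ we have $1\le s\le1+3\rho$. The four factors of $\chi$ are bounded in modulus by
\[
C(s/b)^{N'}e^{Ny^2},\qquad Ce^{2L_0N|y|},\qquad e^{-N\rho^2+2Ny^2},\qquad 2|y|/\rho .
\]
Thanks to the last factor, $\chi(z)/(t-z)$ is bounded for $t$ real and $z$ on the circle. So Fubini's theorem and Cauchy's formula give
\[
\int_{b-\rho}^{b+\rho}\chi\,d\sigma=-\frac1{2\pi i}\oint_{|z-b|=\rho}\chi(z)G(z)\,dz .
\]
The inequality in \eqref{phi}, at $x=Mb$, reads
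\begin{equation}\label{tangent}
(s/b)^{N'}e^{-N\phi_M(s)}\le e^{-N\phi_M(b)} .
\end{equation}
Combining these bounds with \eqref{step2} and $y^2\le|y|$, we obtain
\begin{equation}\label{small}
\Big|\int_{b-\rho}^{b+\rho}\chi\,d\sigma\Big|\le e^{-N\phi_M(b)-N\rho^2+o(N)} .
\end{equation}

On the other hand, the substitution $t=be^{v/N'}$ shows that the same integral equals
\[
\frac b{N'}\,e^{-N\phi_M(b)}\int K(v)\,h(Mbe^{v/N'})\,w_n(v)\,dv,
\]
where
\[
w_n(v)=\Big(\frac tb\Big)^{N'}\frac{f(Mt)}{f(Mb)}\,e^{-N(t-b)^2}\max\Big(0,1-\frac{(t-b)^2}{\rho^2}\Big).
\]
By \eqref{tangent} we have $0\le w_n\le1$, and by \eqref{local} we have $w_n(v)\to1$ for each $v$. By dominated convergence the integral in $v$ is $h_K(Mb)+o(1)$. It stays away from zero, which contradicts \eqref{small}.
\end{proof}

\begin{theorem}\label{above}
Assume Conditions A and B, and suppose that the change preserves all moments. If $(1+\eps)d_n^*\le d_n=o(n)$ for some $\eps>0$, then the change is detected. In particular $P(\CT_n>c_{\alpha,d_n})\to1$, and $\hat u_n\to u_*$ in probability.
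\end{theorem}

\begin{proof}
By Lemmas \ref{est} and \ref{crit}, it suffices to show that $\Lambda_n(d)^2/d\to\infty$. Let $c_1$ be the constant of Lemma \ref{key}. Passing to subsequences, we may treat three ranges separately. If $d\le e^{c_1N_n}$, use Lemma \ref{key} and the monotonicity of $\Lambda_n$. If $d\ge M$, use Lemma \ref{jackson}.

Suppose that $e^{c_1N_n}<d<M$. Take $R$ from \eqref{many} with $a=2$, and $y\in[M/(2R),M/R]$ with $|h_K(y)|\ge c$. Put $\tau=yf(y)/N(y)$, so that $n\tau\ge M^2$ for large $n$. We can approximate $K$ in $L^1(\BR)$ by $e^{-v}$ times a fixed step function of compact support. By \eqref{local}, there is then an interval $I=(ye^{v_1/N(y)},ye^{v_2/N(y)}]$, with $v_1,v_2$ in a fixed finite set, such that $|\nu(I)|\ge c\tau$ and $\mu(I)\le C\tau$.

Let $p\in\CP_d$ be the Bernstein polynomial of $1_I$ on $[0,M]$. That is, $p(x)=P(MS/d\in I)$, where $S$ is binomial with parameters $d$ and $x/M$. Then $0\le p\le1$ on $[0,M]$. At distance more than $Md^{-1/4}$ from the ends of $I$, Hoeffding's inequality and \eqref{facts} give
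\[
|p-1_I|\le2e^{-2\sqrt d}\le1/n=o(\tau).
\]
The remaining points have $\mu$-measure $o(\tau)$, by \eqref{local} and $N_nd^{-1/4}\to0$. Hence $|\int_{[0,M]}p\,d\nu|\ge c\tau$ and $\int_{[0,M]}p^2d\mu\le C\tau$. Therefore $\Lambda_n(d)^2/d\ge cn\tau/M\ge cM\to\infty$.
\end{proof}

\begin{remark}
The number $d_n^*$ is also the exact threshold for the consistency of the empirical Gram matrix $n^{-1}\sum_k\bar\xi(X_k)\bar\xi(X_k)^\top$ of the orthonormal polynomials of $\mu$. The usual sufficient condition \cite{CDL} does not apply here, because $\|\xi\|$ is unbounded. For $d\le(1-\eps)d_n^*$, the distance $\Delta$ of this matrix from the identity tends to zero in probability, by the proofs of Lemma \ref{compare} and Theorem \ref{below}. For $d\ge(1+\eps)d_n^*$, take the polynomial \eqref{test} with $b=1+r$. It increases on $[b,\infty)$, so that
\[
n\int p(x/M)^2\mu(dx)\ge e^{2N_n\theta g(b)-N_n\phi(b)+o(N_n)} .
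\]
Comparison with \eqref{inside} shows that the smallest eigenvalue tends to zero in probability.
\end{remark}

\subsection{Detection of arbitrary changes}\label{sub4}

Condition B cannot be omitted from Theorem \ref{above}. Without it the threshold moves from $d_n^*=M_n^{\beta+o(1)}$ to $M_n^{1/2}$.

\begin{theorem}\label{all}
Fix $u_*$ and a law $\mu$ satisfying Condition A, and let $d_n=o(n)$.
\begin{enumerate}
\item[(i)] If $d_n/\sqrt{M_n}\to\infty$, every change $P_0\ne P_1$ with pooled law $\mu$ is detected.
\item[(ii)] If $d_n=O(\sqrt{M_n})$, there is a fixed change $P_0\ne P_1$ with pooled law $\mu$ which preserves all moments and is invisible.
\end{enumerate}
Part (ii) also holds along subsequences. Hence all changes with pooled law $\mu$ are detected if and only if $d_n/\sqrt{M_n}\to\infty$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{crit} and \ref{jackson}.

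For (ii), take $R$ from \eqref{many} with $a=40$, and put $m=M/R$ and $l=m-x_0$. Fix $A$ with $A\ge6d/\sqrt l$ for all large $n$, and fix $\gamma\in(\beta,1/2)$. With principal branches, the function
\[
\Psi(z)=\exp\big(-A\sqrt{x_0-z}-(x_0-z)^\gamma\big)
\]
is analytic off $[x_0,\infty)$, and
\begin{equation}\label{psi}
|\Psi(z)|\le\exp\big(-A\re\sqrt{x_0-z}-\cos(\pi\gamma)|z-x_0|^\gamma\big).
\end{equation}
Let $\nu$ have the density $\lambda\im\Psi(x+i0)$ on $[x_0,\infty)$ and vanish elsewhere. Since $-\log f(x)=o(x^\gamma)$, we can fix $\lambda>0$ such that $|d\nu/d\mu|\le1/2$. Clearly $\nu\ne0$. For a polynomial $p$ and $S>0$, Cauchy's theorem in a slit disc gives
\begin{equation}\label{slit}
\int_{x_0}^{x_0+S}p\,d\nu=-\frac\lambda{2i}\oint_{|z-x_0|=S}p(z)\Psi(z)\,dz .
\end{equation}
Letting $S\to\infty$, we see that $\nu$ annihilates all polynomials. So $P_0=\mu+(1-u_*)\nu$ and $P_1=\mu-u_*\nu$ are distinct probability measures with the same moments and with pooled law $\mu$.

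We now show that $\nu$ is very close to a measure to which Lemma \ref{compare} applies. The derivative of $\arcsin$ is bounded by $\sqrt2$ on the disc of radius $1/\sqrt2$. Hence $g(w)\le3\re\sqrt{-w}$ for $|w|\le1/2$. For $p\in\CP_{2d}$ and $|z-x_0|=l/2$, the Bernstein--Walsh inequality on $[x_0,m]$ then gives
\[
|p(z)|\le\exp\big(A\re\sqrt{x_0-z}\big)\sup_{[0,m]}|p| .
\]
Use \eqref{psi} and \eqref{slit} with $S=l/2$, and use \eqref{psi} directly on $[x_0+l/2,m]$. We get
\[
\Big|\int_{[0,m]}p\,d\nu\Big|\le Cme^{-cm^\gamma}\sup_{[0,m]}|p|,\qquad p\in\CP_{2d}.
\]
Let $q$ be the orthogonal projection of $d\nu/d\mu$ on $\CP_{2d}$ in $L^2([0,m],\mu)$. Since $\int_{[0,m]}q^2d\mu=\int_{[0,m]}q\,d\nu$, Lemma \ref{crude} and the last bound give
\[
\sup_{[0,m]}|q|\le\frac{Cd^2}{f(m)}\,e^{-cm^\gamma}=o(1/n).
\]
Here we used $1/f(m)\le n$ and $\log n=o(m^\gamma)$, which follows from \eqref{facts}.

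The measure $\nu_n=1_{[0,m]}(\nu-q\mu)$ is carried by $[0,m]$, annihilates $\CP_{2d}$ and satisfies $|d\nu_n/d\mu|\le1$ for large $n$. Its total variation distance from $\nu$ is $o(1/n)$. So the samples generated with $\nu$ and with $\nu_n$ can be made equal with probability tending to one. Finally, Lemma \ref{crude} and \eqref{many} give $\|\xi\|^2/n\le CM^{-40}$ on $[0,m]$. Thus $\ell_n\le CM^{-19}$ and $d\,\ell_n^{1/32}\le CM^{1/2-19/32}\to0$. Lemma \ref{compare}, applied to $\nu_n$, proves (ii).

The argument is unchanged along a subsequence. An invisible change is not detected, because $\CT_n^0=O_P(d_n)$.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $P_0$ has a density $f$ and $P_1$ has the density $(1-h)f$, where $|h|\le1$. The pooled density lies between $u_*f$ and $2f$, so Condition A has only to be checked for $f$. We fix $0<|\lambda|\le1$. The two perturbations are the classical ones, see \cite{St,He,Lin}.

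\subsubsection*{The lognormal law}

Let
\[
f(x)=\frac1{x\sqrt{2\pi}}\,e^{-(\log x)^2/2},\qquad h(x)=\lambda\sin(2\pi\log x).
\]
Both laws have $j$-th moment $e^{j^2/2}$ for every integer $j\ge0$. Here $N(x)=1+\log x$, $\beta=0$, $\kappa=1/2$ and $\log M_n=\sqrt{2\log n-\log2\pi}$. For an admissible kernel with $\int K=1$ we have $h_K=h+o(1)$, so Condition B holds. The thresholds are
\[
d_n^*\sim\sqrt{\tfrac12\log n},\qquad \sqrt{M_n}\sim\exp\sqrt{\tfrac12\log n}.
\]
In particular, with $d_n=[t\sqrt{\log n}\,]$ moments, the power tends to $\alpha$ if $0<t<1/\sqrt2$ and to $1$ if $t>1/\sqrt2$, whatever $\lambda$ and $u_*$ are.

\subsubsection*{Powers of a Gamma variable}

Let $Y$ have the Gamma law with shape $a$ and rate $1$. For $0<\beta<1/2$ let $P_0$ be the law of $Y^{1/\beta}$, and take
\[
f(x)=\frac\beta{\Gamma(a)}\,x^{a\beta-1}e^{-x^\beta},\qquad
h(x)=\lambda\sin\big(x^\beta\tan(\pi\beta)-a\pi\beta\big).
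\]
The expectation of $Y^{j/\beta}e^{iY\tan(\pi\beta)}$ is a positive multiple of $(1-i\tan(\pi\beta))^{-a-j/\beta}$, whose argument is $a\pi\beta+j\pi$. So the change preserves all moments. We have $N(x)=\beta x^\beta+1-a\beta$ and $M_n^\beta\sim\log n$. Moreover $(ye^{v/N(y)})^\beta=y^\beta+v+o(1)$. An even admissible kernel with $\int K(v)\cos(v\tan(\pi\beta))\,dv=1$ therefore gives $h_K=h+o(1)$, and Condition B holds. The thresholds are
\[
d_n^*\sim\frac{\Gamma(\beta+1/2)}{2\sqrt\pi\,\Gamma(\beta)}\,\log n,\qquad
\sqrt{M_n}\sim(\log n)^{1/(2\beta)} .
\]
For $\beta=1/4$ they are about $0.095\log n$ and $(\log n)^2$. For $\beta\ge1/2$ the law of $Y^{1/\beta}$ is determined by its moments \cite{Lin}, so the example covers every positive power for which the question arises.

\medskip

All these results are asymptotic. Since $d_n^*$ grows slowly, they should not be read as numerical rules for moderate samples. They do not describe the power in the window $d_n/d_n^*\to1$.

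\end{document}
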